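# The Price of Discounting for Stationary Policies in Fair Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair reinforcement learning (RL) often optimizes a social welfare function (SWF) of discounted rewards when the real goal is long-run average welfare. This practice has been justified by bounds of the form $(1-\gamma)CK$. We determine what stationary policies can guarantee in finite weakly communicating problems of diameter at most $\tau$, with rewards in a unit interval and $\gamma$ close to 1. (1) For the generalized Gini SWF with preferential treatment, the average loss of a discounted-optimal policy need not vanish. Its worst case tends to an explicit constant $\Gamma>0$ determined by the weights and entitlements. (2) For this SWF, the smallest loss that one policy can guarantee for both criteria is $\Theta(\tau\sqrt{\Gamma(1-\gamma)})$, with universal constants. (3) No strictly increasing concave SWF that strictly prefers the midpoint of some two allocations to both admits a rate better than $(\tau^2(1-\gamma))^{2/3}$. This rate is attained by $\alpha$-fairness with rewards bounded away from zero. The upper bounds do not depend on the numbers of states and actions.

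## 1 Introduction

We consider an agent that serves several users indefinitely and should treat them equitably. The natural criterion is an SWF $\psi$ of the users' average rewards, but most RL algorithms optimize discounted rewards.

Yu *et al.* [2023, Theorem 1], extending Siddique *et al.* [2020], bound the cost of this substitution in weakly communicating problems by $(1-\gamma)CK$. They describe $C$ as depending on the rewards and $\psi$, and $K$ as depending on the transitions. This suggests that a discount factor near 1 yields one stationary policy that is good for both criteria, with error linear in $1-\gamma$.

We show that $K$ cannot be chosen independently of $\gamma$, and that no other choice of stationary policy restores the linear rate. The reason is that a discounted agent can be fair by serving one group first and another group forever after. Long-run fairness requires it to keep coming back. Returning often wastes reward, while returning rarely favors the group served first.

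**Contributions** We find the limiting worst-case loss of exact discounted optimizers for the generalized Gini SWF, and we prove lower bounds for all stationary policies (Section 4). We then show how to modify a discounted solution so that it meets these bounds (Section 5). The resulting rates are tight in both the discount factor and the diameter (Section 6). For the generalized Gini SWF, they are also tight in the weights and entitlements.

## 2 Related Work

With a scalar reward, one stationary policy is optimal for the average reward and for all large discount factors [Blackwell, 1962]. Quantitative comparisons use mixing properties [Kakade, 2001] or the span of the optimal bias [Wang *et al.*, 2022; Zurek and Chen, 2024], and are linear in $1-\gamma$.

The closest results for fair objectives are those of Siddique *et al.* [2020, Theorem 3.6] and Yu *et al.* [2023]. The former bound contains the spectral radius of a Drazin inverse associated with the discounted-optimal policy, and its authors infer that the loss vanishes as $\gamma\to1$. That policy varies with $\gamma$, however. We refute this inference, not the policy-dependent inequality. More recent work studies discounted concave objectives [Ganesh and Aggarwal, 2026], non-stationary fair policies [Siddique *et al.*, 2026], and average-cost Pareto fronts under a unichain assumption [Luo and Pappas, 2026]. We know of no earlier tight rate for meeting both fair criteria at once.

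We borrow several ideas. Stationary policies may approach a constrained or multiobjective average optimum without attaining it [Ross and Varadarajan, 1989; Brázdil *et al.*, 2014]. Our examples build on the usual illustration of this fact, two loops with a costly switch. The quadratic slowness of a walk that cannot remember its direction is also classical [Diaconis *et al.*, 2000]. Our upper bound adapts the path method for Poincaré inequalities [Diaconis and Stroock, 1991; Sinclair, 1992].

## 3 Background

**Notations** There are $D\ge2$ users. We write $\mathbf 1$ for the all-ones vector, $\mathbf 1_A$ for an indicator vector, and $\|\cdot\|$ for the maximum norm. For $\gamma\in(0,1)$, we put
$$\varepsilon=(1-\gamma)/\gamma .$$

### 3.1 Sequential Decision-Making

**Multiobjective Markov Decision Process (MOMDP)** An MOMDP has finitely many states and actions, transitions $P$, an initial distribution $d_0$, and rewards $\boldsymbol R(s,a)\in I^D$, where $I$ is a closed interval of length 1. *Policies are stationary, Markov, and possibly stochastic.*

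All MOMDPs are weakly communicating. Their states split into a communicating class $\mathcal C$, which no action leaves, and a set $\mathcal T$ that is transient under every policy. For an integer $\tau\ge1$, we say that the *diameter* is at most $\tau$ if:

- each state of $\mathcal C$ can be reached from any other within $\tau$ expected steps, and
- every policy enters $\mathcal C$ from every state within $\tau$ expected steps.

For $\mathcal T=\emptyset$, this is the notion of Jaksch *et al.* [2010].

**Flows** A *flow* $m$ is a nonnegative function on state-action pairs. We write $m(F)=\sum_{s,a}m(s,a)F(s,a)$, $|m|=m(1)$, $\bar m(s)=\sum_a m(s,a)$, and
$$\partial m(s)=\bar m(s)-\sum_{s',a}m(s',a)P(s\mid s',a).$$

We use the following standard facts [Puterman, 1994; Altman, 1999]. The normalized discounted occupancy $y_\pi$ of a policy is the unique flow of the form $\bar y(s)\pi(a\mid s)$ with
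$$\partial y=\varepsilon(d_0-\bar y).\tag{1}$$
Every flow satisfying (1) arises in this way. The average occupancy $x_\pi$ has the same form, has mass 1, and satisfies $\partial x_\pi=0$. It is supported on states of $\mathcal C$ that $\pi$ reaches. The two reward vectors are $\boldsymbol J_\pi=y_\pi(\boldsymbol R)$ and $\boldsymbol\mu_\pi=x_\pi(\boldsymbol R)$.

For $s,s'\in\mathcal C$, the *trip* $T_{s,s'}$ counts the expected state-action visits of a fastest policy from $s$ until it hits $s'$. Thus $|T_{s,s'}|\le\tau$ and $\partial T_{s,s'}=\mathbf 1_s-\mathbf 1_{s'}$.

Let $r$ be a scalar reward with values in an interval of length 1, and let $V$ be its optimal discounted value function. Define
$$g=(1-\gamma)V,\qquad G(s,a)=V(s)-r(s,a)-\gamma\sum_{s'}P(s'\mid s,a)V(s')\ \ge0.\tag{2}$$
The next lemma is a version of the usual comparison of span and diameter [Bartlett and Tewari, 2009].

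**Lemma 1.** *We have $\max_{\mathcal C}g-\min_{\mathcal C}g\le\varepsilon\tau$, and $T(G)\le2\tau$ for every trip $T$. Moreover,*
$$x_\pi(r)=\langle\bar x_\pi,g\rangle-x_\pi(G),\qquad y_\pi(r)=\langle d_0,g\rangle-y_\pi(G).\tag{3}$$

*Proof.* Every flow satisfies $m(G)=m(g-r)+\gamma\langle\partial m,V\rangle$, which gives (3). Since $|g-r|\le1$, it also gives $0\le T_{s,s'}(G)\le\tau+\gamma(V(s)-V(s'))$. Hence $\gamma V$ varies by at most $\tau$ on $\mathcal C$, and the other claims follow. □

### 3.2 Fairness

**Concave SWFs** An SWF $\psi$ is concave and finite on an open convex neighborhood of $I^D$. Let $L>0$ bound the $\ell_1$ norm of its supergradients on $I^D$, so that $\psi$ is $L$-Lipschitz there. We measure its nonlinearity by
$$\beta(t)=\sup\{\psi(\boldsymbol v)+\langle\boldsymbol\lambda,\boldsymbol v'-\boldsymbol v\rangle-\psi(\boldsymbol v')\},$$
where $\boldsymbol v,\boldsymbol v'\in I^D$, $\|\boldsymbol v'-\boldsymbol v\|\le t$, and $\boldsymbol\lambda$ is a supergradient at $\boldsymbol v$.

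Suppose that $y^*$ maximizes $\psi(y(\boldsymbol R))$ subject to (1). Then it also maximizes $y(\langle\boldsymbol\lambda,\boldsymbol R\rangle)$ for some supergradient $\boldsymbol\lambda$ at $y^*(\boldsymbol R)$ [Rockafellar, 1970, Theorem 27.4]. We call $r=\langle\boldsymbol\lambda,\boldsymbol R\rangle/L$ a *supporting reward* of $y^*$. By (3), it satisfies $y^*(G)=0$.

**Preferential Treatment** Let $\boldsymbol p$ be a probability vector of positive entitlements, and write $p(A)=\sum_{i\in A}p_i$. Yu *et al.* [2023] use two families of SWFs. One is $\phi_{\boldsymbol p,u}(\boldsymbol v)=\sum_i p_iu(v_i)$ with $u$ strictly concave, which includes $\alpha$-fairness.

The other is the generalized Gini SWF with entitlements. Take weights $w_1>\dots>w_D>0$ summing to 1, and let $w^*$ interpolate linearly the points $(i/D,\sum_{j\le i}w_j)$ for $0\le i\le D$. If $\sigma$ sorts $\boldsymbol v$ increasingly and $A_i=\{\sigma(1),\dots,\sigma(i)\}$, then
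$$\mathrm{G^3F}(\boldsymbol v)=\sum_i\big[w^*(p(A_i))-w^*(p(A_{i-1}))\big]v_{\sigma(i)}.$$
This function is concave [Yu *et al.*, 2023, Lemma 1], is positively homogeneous, and increases by $c$ when $c\mathbf 1$ is added. For $\mathrm{G^3F}$ we take $I=[0,1]$. Normalizing the discounted reward does not change the optimal policies for $\mathrm{G^3F}$ or $\alpha$-fairness.

Our bounds depend on $(\boldsymbol p,\boldsymbol w)$ only through
$$\Gamma=\max_{A\subseteq\{1,\dots,D\}}\big[w^*(p(A))+w^*(1-p(A))-1\big].$$
Since $t<w^*(t)<1$ on $(0,1)$, we have $0<\Gamma<1$.

**Lemma 2.** *Let $\psi=\mathrm{G^3F}$. Every supergradient $\boldsymbol\lambda$ is a probability vector, so we may take $L=1$. It satisfies $\psi(\boldsymbol v)\le\langle\boldsymbol\lambda,\boldsymbol v\rangle\le\psi(\boldsymbol v)+\Gamma$ on $[0,1]^D$. Moreover, $\beta(t)\le2\Gamma t$.*

*Proof.* Let $\boldsymbol\lambda$ be a supergradient at $\boldsymbol v_0$. Concavity and homogeneity make $\psi$ superadditive, so for all $\boldsymbol z$,
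$$\langle\boldsymbol\lambda,\boldsymbol z\rangle\ge\psi(\boldsymbol v_0+\boldsymbol z)-\psi(\boldsymbol v_0)\ge\psi(\boldsymbol z).$$
Taking unit vectors and $\pm\mathbf 1$ shows that $\boldsymbol\lambda$ is a probability vector.

We have $\psi(-\mathbf 1_A)=-w^*(p(A))$ and $\psi(\mathbf 1_A)=1-w^*(1-p(A))$. Hence $\langle\boldsymbol\lambda,\mathbf 1_A\rangle\le w^*(p(A))$, and the convex function $\langle\boldsymbol\lambda,\cdot\rangle-\psi$ is at most $\Gamma$ at every vertex of $[0,1]^D$. The same bound therefore holds on the cube. By translation and scaling, the function is at most $2\Gamma t$ on $[-t,t]^D$. Together with superadditivity, this bounds $\beta$. □

Fix a set $A$ attaining $\Gamma$. For $0<\kappa\le\Gamma/2$, put $c_\kappa=w^*(p(A))-\kappa\in(0,1)$ and $\boldsymbol z_\kappa=\mathbf 1_A-c_\kappa\mathbf 1$. The values at $\pm\mathbf 1_A$ give
$$\mathrm{G^3F}(c\mathbf 1+\theta\boldsymbol z_\kappa)=c-(\Gamma-\kappa)\max(\theta,0)-\kappa\max(-\theta,0).\tag{4}$$

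## 4 Problem Statement and Discussions

We evaluate a policy by its two *gaps*,
$$\delta_\gamma(\pi)=\max_{\pi'}\psi(\boldsymbol J_{\pi'})-\psi(\boldsymbol J_\pi),\qquad \delta_1(\pi)=\sup_{\pi'}\psi(\boldsymbol\mu_{\pi'})-\psi(\boldsymbol\mu_\pi).$$
Let $\delta_+$ be the larger gap and $\delta_-$ the smaller. A policy is *$\psi$-$\gamma$-optimal* if $\delta_\gamma=0$. We first ask how large $\delta_1$ can be for such a policy, and then how small the two gaps can be together.

### 4.1 Discounted-Optimal Policies

**Theorem 1.** *Let $\psi=\mathrm{G^3F}$.*

*(a) If the diameter is at most $\tau$, every $\psi$-$\gamma$-optimal policy has $\delta_1\le\Gamma+\varepsilon\tau$.*

*(b) For every $\kappa\in(0,\Gamma/2]$, there is a deterministic three-state MOMDP of diameter 1 in which, for all $\gamma$ with $\varepsilon<\kappa$, every $\psi$-$\gamma$-optimal policy has $\delta_1=\Gamma-\kappa$. This MOMDP has a deterministic policy with $\delta_1=0$.*

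*Proof.* (a) Let $r$ be a supporting reward of $y_\pi$. Then $G$ vanishes on every state-action pair that $\pi$ visits, so $x_\pi(G)=0$. By (3) and Lemma 2,
$$\psi(\boldsymbol\mu_\pi)\ge x_\pi(r)-\Gamma\ge\min_{\mathcal C}g-\Gamma .$$
Every policy $\pi'$ has $\psi(\boldsymbol\mu_{\pi'})\le x_{\pi'}(r)\le\max_{\mathcal C}g$. Lemma 1 gives the claim.

(b) Write $c=c_\kappa$, $\boldsymbol z=\boldsymbol z_\kappa$, and $\rho=\min(c,1-c)$. The states are $0,1,2$, and the agent starts at 0. It can move to either other state with reward zero. It can also stay, with respective rewards
$$c\mathbf 1-\rho\boldsymbol z,\qquad c\mathbf 1+\boldsymbol z=\mathbf 1_A,\qquad c\mathbf 1,$$
all of which lie in $[0,1]^D$.

For either occupancy, let $\ell_i$ be the mass of staying at $i$, let $M$ be the mass of moving, and put $\theta=\ell_1-\rho\ell_0$. By (4), the welfare is at most
$$c(1-M)-\kappa|\theta|,\tag{5}$$
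with equality if $\theta=0$. Moving to 2 and staying there is thus average-optimal, with welfare $c$.

Now take a discounted occupancy. Let $M'$ be the mass of moves from $\{1,2\}$ to 0, and $M''$ the mass of moves between 1 and 2. Summing (1) over $\{1,2\}$ gives
$$M=\varepsilon(\ell_1+\ell_2)+Z,\qquad Z=(2+\varepsilon)M'+(1+\varepsilon)M''.$$
Substituting $(1+\rho)\ell_1=\theta+\rho(1-\ell_2-M)$ yields
$$(1+\rho+\varepsilon\rho)M=\varepsilon\rho+\varepsilon\theta+\varepsilon\ell_2+(1+\rho)Z.$$
Since $\varepsilon<\kappa$, expression (5), as a function of $\theta\in\mathbb R$ and $\ell_2,Z\ge0$, has its unique maximum at $\theta=\ell_2=Z=0$.

This point is feasible. Move from 0 to 1 with probability $t$ at each step, and stay at 1 forever. Then $\ell_2=Z=0$, and $\theta$ varies continuously from $-\rho$ to $\gamma$ as $t$ goes from 0 to 1.

Every optimal policy therefore has $\theta=\ell_2=Z=0$. It leaves 0 with positive probability, never visits 2, and never leaves 1. Its average reward is $\mathbf 1_A$, whose welfare is $c-(\Gamma-\kappa)$ by (4). □

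The worst-case loss therefore tends to exactly $\Gamma$ as $\gamma\to1$. For equal entitlements, $D=16$, and the weights $w_i\propto2^{-i}$ used by Siddique *et al.* [2020], we get $\Gamma=255/257$, almost the whole welfare range.

### 4.2 Arbitrary Stationary Policies

The previous example has a policy that is good for both criteria, although discounted optimization does not select it. We now bound the performance of all policies.

**The Corridor** The states are $0,\dots,\tau$, and the agent starts at 0. It can move deterministically to an adjacent state, and it can stay only at 0 and $\tau$. The diameter is $\tau$.

For an occupancy, let $\ell_0,\ell_\tau$ be the masses of staying, $M$ the mass of moving, and $\theta=\ell_0-\ell_\tau$ the *imbalance*. Superscripts $\gamma$ and $1$ indicate the criterion. Two kinds of policies serve as benchmarks.

- Leaving 0 with a suitable probability, walking to $\tau$, and staying there gives $\theta^\gamma=0$ and $M^\gamma\le\varepsilon\tau$. The probability exists by continuity.
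- Leaving each end with the same small probability and walking symmetrically gives $\theta^1=0$, with $M^1$ arbitrarily small.

**Lemma 3.** *If a policy has $|\theta^\gamma|,|\theta^1|,M^\gamma,M^1\le1/4$, then*
$$\max(|\theta^\gamma|,|\theta^1|)\cdot\min(M^\gamma,M^1)\ge\varepsilon\tau^2/24 .$$

*Proof.* All four staying masses are at least $1/4$. Since $\tau$ is reached, all forward moves have positive probability. So do all backward moves, as otherwise 0 would be transient. The chain is thus irreducible.

Let $x_i,y_i$ be its average and discounted state occupancies, and put $f_i=y_i/x_i$. Under the average occupancy, the two moves between $i$ and $i+1$ have a common mass $F_i>0$. Under the discounted occupancy, the forward move has mass $U_i=f_iF_i$ and the backward move has mass $U_i'=f_{i+1}F_i$. Summing (1) over the states beyond $i$ gives
$$U_i-U_i'=\varepsilon\sum_{j>i}y_j\ge\varepsilon y_\tau.$$
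We have $\sum_iF_i=M^1/2$ and $\sum_i(U_i+U_i')=M^\gamma$. Using Cauchy–Schwarz, and $\ln(a/b)\ge2(a-b)/(a+b)$ for $a\ge b>0$, we obtain
$$\frac{f_0}{f_\tau}-1=\frac1{f_\tau}\sum_i\frac{U_i-U_i'}{F_i}\ge\frac{2\varepsilon x_\tau\tau^2}{M^1},\qquad \ln\frac{f_0}{f_\tau}=\sum_i\ln\frac{U_i}{U_i'}\ge\frac{2\varepsilon y_\tau\tau^2}{M^\gamma}.$$
As $x_\tau,y_\tau\ge1/4$, it follows that $f_0/f_\tau\ge1+\varepsilon\tau^2/(2\min(M^\gamma,M^1))$.

On the other hand, with $\theta=\max(|\theta^\gamma|,|\theta^1|)\le1/4$,
$$\frac{f_0}{f_\tau}=\frac{\ell_0^\gamma}{\ell_\tau^\gamma}\cdot\frac{\ell_\tau^1}{\ell_0^1}\le(1+4\theta)^2\le1+12\theta .$$
Comparing the two bounds proves the lemma. □

**Theorem 2.** *Let $\psi=\mathrm{G^3F}$. The corridor admits rewards, independent of $\gamma$ and $\tau$, such that whenever $\varepsilon\tau^2\le2^{-16}\Gamma$, every policy satisfies*
$$\delta_+>\Gamma/256\qquad\text{or}\qquad\delta_\gamma\,\delta_1\ge\Gamma\varepsilon\tau^2/768 .$$

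*Proof.* Staying at the two ends earns $(\mathbf 1\pm\boldsymbol z_{\Gamma/2})/2$, and moving earns zero. By (4), the welfare is $(1-M)/2-\Gamma|\theta|/4$. With $e=\varepsilon\tau/2$, the benchmarks give
$$\delta_1=M^1/2+\Gamma|\theta^1|/4,\qquad\delta_\gamma+e\ge M^\gamma/2+\Gamma|\theta^\gamma|/4.$$
Suppose that $\delta_+\le\Gamma/256$. Then $\delta_++e\le\Gamma/192$, so Lemma 3 applies and yields
$$(\delta_++e)(\delta_-+e)\ge\Gamma\varepsilon\tau^2/192.$$
In particular, $\delta_-+e\ge\varepsilon\tau^2\ge2e$. Both gaps are thus at least $e$, and the left side is at most $4\delta_+\delta_-$. □

**General SWFs** We say that $\psi$ has a *compromise of order* $k\ge1$ if there are a point $\boldsymbol v$ in the interior of $I^D$, a vector $\boldsymbol z$ with $\boldsymbol v\pm\boldsymbol z\in I^D$, and $c_1>0$ such that
$$\psi(\boldsymbol v+\theta\boldsymbol z)\le\psi(\boldsymbol v)-c_1|\theta|^k\qquad\text{for }|\theta|\le1.\tag{6}$$

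**Theorem 3.** *Let $\psi$ be a strictly increasing SWF.*

*(a) If $\psi(\frac{\boldsymbol a+\boldsymbol b}2)>\max(\psi(\boldsymbol a),\psi(\boldsymbol b))$ for some $\boldsymbol a,\boldsymbol b\in I^D$, then $\psi$ has a compromise of order 2.*

*(b) If $\psi$ has a compromise of order $k$, there are a constant $c>0$ and corridor rewards, both independent of $\gamma$ and $\tau$, such that whenever $\varepsilon\tau^2\le c$, every policy satisfies*
$$\delta_+\ge c\qquad\text{or}\qquad\delta_-\,\delta_+^{1/k}\ge c\,\varepsilon\tau^2 .$$

*Proof.* For a small fixed $h>0$, the function $(\psi(\boldsymbol v+h\mathbf 1)-\psi(\boldsymbol v))/h$ has a positive minimum $c_0$ on $I^D$. By concavity,
$$\psi(\boldsymbol v-t\mathbf 1)\le\psi(\boldsymbol v)-c_0t\qquad\text{if }t\ge0\text{ and }\boldsymbol v,\boldsymbol v-t\mathbf 1\in I^D.\tag{7}$$

(a) By continuity, we may take $\boldsymbol a,\boldsymbol b$ in the interior. Put
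$$\boldsymbol v(s,t)=\tfrac{\boldsymbol a+\boldsymbol b}2+s\,\tfrac{\boldsymbol b-\boldsymbol a}2+t\mathbf 1,\qquad\psi_0=\max_{|s|\le1}\psi(\boldsymbol v(s,0)).$$
Choose $t_0>0$ so small that the rectangle $[-1,1]\times[-t_0,t_0]$ maps into the interior of $I^D$, with $\psi<\psi_0$ on the sides $s=\pm1$. Let $K$ be the part of the rectangle where $\psi\ge\psi_0$. It is compact, lies in $t\ge0$ by (7), and meets $t=0$.

Let $(s_*,t_*)$ minimize $t-t_0s^2/2$ on $K$. The minimum is nonpositive, so $0\le t_*\le t_0/2$ and the point is interior to the rectangle. Points strictly below the parabola $t=t_*+t_0(s^2-s_*^2)/2$ are outside $K$. By continuity, $\psi\le\psi_0$ on the parabola near $s_*$, with equality at $s_*$.

The tangent at $s_*$ lies $t_0(s-s_*)^2/2$ below the parabola. By (7), a short segment of this tangent satisfies (6) with $k=2$.

(b) Staying earns $\boldsymbol v\pm\boldsymbol z$. Moving earns $\boldsymbol v-\rho\mathbf 1\in I^D$, for a fixed $\rho\in(0,1]$. The reward vector is then $\boldsymbol v+\theta\boldsymbol z-\rho M\mathbf 1$. By (6) and (7), its welfare is at most $\psi(\boldsymbol v)-c_2(|\theta|^k+M)$, where $c_2=\min(c_1,c_0\rho)$.

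The benchmarks show that both optimal values are at least $\psi(\boldsymbol v)-e$, where $e=L\varepsilon\tau$. If $\delta_+$ and $\varepsilon\tau^2$ are below a small constant, Lemma 3 therefore applies and gives
$$(\delta_-+e)(\delta_++e)^{1/k}\ge c_2^{1+1/k}\varepsilon\tau^2/24.$$
For a small enough constant, this forces $\delta_-+e\ge2L\varepsilon\tau^2\ge2e$. The left side is then at most $4\delta_-\delta_+^{1/k}$. □

Taking $\delta_\gamma=0$ shows that, for every SWF covered by (a), exact discounted optimizers can have an average gap that does not vanish.

## 5 Proposed Algorithm

We add round trips to a discounted solution and convert the resulting flow into a policy. The difficulty is that a stationary policy cannot remember which trip it is on, so the added flow may itself create traps or repeat costly actions. We therefore send trips to the added flow too, with extra weight where its actions are costly. This leads to a linear fixed-point equation.

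**Construction** The inputs are a *priority criterion*, discounted or average, and a tolerance $\eta$ with $32\varepsilon\tau^2\le\eta\le1$. Put
$$q=\frac{\eta}{16\tau},\qquad t=\frac{32\varepsilon\tau^2}{\eta}\le1.$$

1. Fix arbitrary actions on $\mathcal T$, and let $d$ be the law of the first state in $\mathcal C$. Compute a discounted-optimal occupancy $y^*$ for the initial distribution $d$. Take a supporting reward $r$, define $g$ and $G$ by (2), and put $W=1+G/\eta$.

2. For $s\in\mathcal C$, let $O_s=\sum_{s_0}d(s_0)T_{s_0,s}$ and $B_s=\sum_{s_0}d(s_0)T_{s,s_0}$. For a flow $m$, let $\nu_m(s)=\sum_am(s,a)W(s,a)$. Find a flow $n$ on $\mathcal C$ with
$$n=q\sum_s\nu_{y^*+n}(s)(O_s+B_s)+\begin{cases}\varepsilon\sum_s\bar n(s)O_s&\text{(discounted priority)},\\[2pt] \varepsilon\sum_s\bar y^*(s)B_s&\text{(average priority)}.\end{cases}\tag{8}$$

3. Put $m=(y^*+n)/(1+|n|)$. Let $\pi(a\mid s)=m(s,a)/\bar m(s)$ where $\bar m(s)>0$, and choose $\pi$ arbitrarily on the rest of $\mathcal C$.

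In the next two lemmas, occupancies are taken from $d$.

**Lemma 4.** *Equation (8) has a solution with $n(W)\le1$ and $|n|\le\eta/2$. For this solution, $\pi$ is irreducible on the support of $\bar m$, which is closed and contains the support of $d$. The flow $m$ is the occupancy of $\pi$ for the priority criterion.*

*Proof.* We have $y^*(W)=1$, and Lemma 1 gives $O_s(W),B_s(W)\le3\tau/\eta$. If $n(W)\le1$, the right side of (8) has $W$-weighted mass at most
$$2q\cdot\frac{6\tau}\eta+\frac{3\varepsilon\tau}\eta\le\frac34+\frac3{32}<1.$$
It is also a contraction in the $W$-weighted $\ell_1$ norm, with factor at most $3/8+3/32$. So it has a fixed point in $\{n\ge0:n(W)\le1\}$. This fixed point satisfies $|n|\le4q\tau+\varepsilon\tau\le\eta/2$.

Since $\partial O_s=d-\mathbf 1_s=-\partial B_s$, we get $\partial m=\varepsilon(d-\bar m)$ under discounted priority and $\partial m=0$ under average priority. Either equation implies that a state with $\bar m(s)=0$ receives no flow, so the support is closed.

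By (8), $m$ dominates positive multiples of the trips in both directions between any state in its support and any state in the support of $d$. This proves the inclusion of supports and irreducibility. The equation for $\partial m$ then identifies $m$ as the required occupancy. □

**Lemma 5.** *The occupancy $m'$ of $\pi$ for the other criterion satisfies $\|m'-m\|_1\le2t$ and $m'(G)\le8\eta$.*

*Proof.* By Lemma 4, $m'=(1+\varphi)m$ for a function $\varphi$ of the state with $\langle\bar m,\varphi\rangle=0$. Put $\varphi_0=\langle d,\varphi\rangle$. For a flow $F$, define the energy
$$\mathcal E(F)=\tfrac12\sum_{s,a,s'}F(s,a)P(s'\mid s,a)\big(\varphi(s)-\varphi(s')\big)^2.$$
Expanding the square gives
$$\mathcal E(m)=\langle\partial m'-\partial m,\varphi\rangle-\tfrac12\langle\partial m,\varphi^2\rangle.$$
Under average priority, this equals $\varepsilon\varphi_0-\varepsilon\langle\bar m,\varphi^2\rangle$. Under discounted priority, it equals $-\varepsilon\varphi_0-\frac\varepsilon2\langle d-\bar m,\varphi^2\rangle$. In both cases,
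$$\mathcal E(m)\le\varepsilon|\varphi_0|+\tfrac\varepsilon2\langle\bar m,\varphi^2\rangle.\tag{9}$$

Write $\nu=\nu_m$. Then $\nu\ge\bar m$ and $\sum_s\nu(s)\le2$. Dividing (8) by $1+|n|$ shows that $m\ge q\sum_s\nu(s)O_s$.

Since $\varphi_0-\varphi(s)=\langle\partial O_s,\varphi\rangle$ and $|O_s|\le\tau$, Cauchy–Schwarz gives $(\varphi(s)-\varphi_0)^2\le2\tau\mathcal E(O_s)$. Hence
$$S^2:=\sum_s\nu(s)\big(\varphi(s)-\varphi_0\big)^2\le\frac{2\tau}q\,\mathcal E(m).\tag{10}$$
From $\nu\ge\bar m$ and $\langle\bar m,\varphi\rangle=0$, we also have $S^2\ge\langle\bar m,\varphi^2\rangle+\varphi_0^2$. As $2\tau\varepsilon/q=t\le1$, inequalities (9) and (10) yield $S^2\le tS+S^2/2$. Thus $S\le2t$.

It follows that $\|m'-m\|_1=\langle\bar m,|\varphi|\rangle\le S\le2t$. Finally,
$$1+\frac{m'(G)}\eta=\langle\nu,1+\varphi\rangle\le2(1+|\varphi_0|)+\sqrt2\,S\le6+2\sqrt2<9.\qquad\square$$

**Theorem 4.** *Consider any SWF, any MOMDP of diameter at most $\tau$, and any $\eta$ with $32\varepsilon\tau^2\le\eta\le1$. The constructed policy has gap at most $L\eta$ for the priority criterion. Its other gap is at most*
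$$10L\eta+\beta\big(32\varepsilon\tau^2/\eta\big).$$

*Proof.* Let $\boldsymbol v^*=y^*(\boldsymbol R)$, and let $\boldsymbol\lambda$ be the supergradient defining $r$. Then $y^*(r)=\langle d,g\rangle$.

We first bound the optimal values. For any policy started from $d_0$, the steps before entering $\mathcal C$ have normalized discounted weight at most $\varepsilon\tau$. Its normalized discounted and average $r$-values are therefore at most
$$\max_{\mathcal C}g+\varepsilon\tau\le y^*(r)+2\varepsilon\tau.$$
By the supergradient inequality, both optimal welfare values are at most $\psi(\boldsymbol v^*)+2L\varepsilon\tau$.

Starting $\pi$ from $d_0$ instead of $d$ preserves its average reward and changes its discounted reward by at most $\varepsilon\tau$ in norm. It thus suffices to compare $m(\boldsymbol R)$ and $m'(\boldsymbol R)$ with $\boldsymbol v^*$, and then add $3L\varepsilon\tau$.

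Lemma 4 gives $\|m(\boldsymbol R)-\boldsymbol v^*\|\le\eta/2$. The priority gap is at most $L(\eta/2+3\varepsilon\tau)\le L\eta$.

Let $\boldsymbol v'=m'(\boldsymbol R)$. Since $I$ has length 1, Lemma 5 gives $\|\boldsymbol v'-\boldsymbol v^*\|\le t+\eta/2$. Lemmas 1 and 5 give a sharper bound in the direction $\boldsymbol\lambda$:
$$\langle\boldsymbol\lambda,\boldsymbol v^*-\boldsymbol v'\rangle\le L(8\eta+\varepsilon\tau).$$
The function $\psi(\boldsymbol v^*)+\langle\boldsymbol\lambda,\cdot-\boldsymbol v^*\rangle-\psi(\cdot)$ is $2L$-Lipschitz on $I^D$, and is at most $\beta(t)$ within distance $t$ of $\boldsymbol v^*$. Its value at $\boldsymbol v'$ is therefore at most $\beta(t)+L\eta$. The other gap is at most
$$9L\eta+4L\varepsilon\tau+\beta(t)\le10L\eta+\beta(t).\qquad\square$$

## 6 Resulting Rates

Define the *price of discounting* by
$$\mathrm{Price}_\psi(\gamma,\tau)=\sup_{\text{MOMDP}}\ \inf_\pi\ \max\{\delta_\gamma(\pi),\delta_1(\pi)\},$$
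where the supremum ranges over MOMDPs of diameter at most $\tau$ with rewards in $I^D$.

**What replaces the linear bound for $\mathrm{G^3F}$?** The rate is a square root, and the two gaps trade off along a hyperbola.

**Corollary 1.** *Let $\psi=\mathrm{G^3F}$ and $\varepsilon\tau^2\le2^{-16}\Gamma$. Then*
$$\tfrac1{28}\,\tau\sqrt{\Gamma\varepsilon}\ \le\ \mathrm{Price}_\psi(\gamma,\tau)\ \le\ 74\,\tau\sqrt{\Gamma\varepsilon}.$$
*Moreover, suppose that one specified gap must be at most $\eta$, where $32\varepsilon\tau^2\le\eta\le\tau\sqrt{\Gamma\varepsilon}$. The best worst-case guarantee for the other gap lies between $\Gamma\varepsilon\tau^2/(768\eta)$ and $74\,\Gamma\varepsilon\tau^2/\eta$.*

*Proof.* Theorem 4 and Lemma 2 bound the gaps by $\eta$ and $10\eta+64\Gamma\varepsilon\tau^2/\eta$. The latter is at most $74\Gamma\varepsilon\tau^2/\eta$. Taking $\eta=\tau\sqrt{\Gamma\varepsilon}$ bounds the price. The lower bounds follow from Theorem 2, since both $\tau\sqrt{\Gamma\varepsilon}$ and $\Gamma\varepsilon\tau^2/(768\eta)$ are at most $\Gamma/256$. □

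**Can another SWF do better?** Smoothness raises the exponent to $2/3$, and a strict preference for compromise rules out anything higher.

**Corollary 2.** *The following hold for sufficiently small $\varepsilon\tau^2$, with constants depending only on $\psi$ and $I$.*

*(a) Every strictly increasing SWF satisfying the hypothesis of Theorem 3(a) has price $\Omega((\varepsilon\tau^2)^{2/3})$.*

*(b) If $u$ is strictly increasing, strictly concave, and $C^2$ near $I$, then $\phi_{\boldsymbol p,u}$ has price $\Theta((\varepsilon\tau^2)^{2/3})$. This includes $\alpha$-fairness for every $\alpha>0$ when $I\subset(0,\infty)$.*

*(c) For every $k\in(1,2]$, some $\phi_{\boldsymbol p,u}$ has price $\Theta((\varepsilon\tau^2)^{k/(k+1)})$.*

*Proof.* By Theorem 3(b), a compromise of order $k$ gives price $\Omega((\varepsilon\tau^2)^{k/(k+1)})$. If $\beta(t)=O(t^k)$, Theorem 4 with $\eta=(\varepsilon\tau^2)^{k/(k+1)}$ matches this bound.

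Part (a) now follows from Theorem 3(a). For (b), any two distinct allocations of equal welfare satisfy its hypothesis, and $\beta(t)\le\frac12\max_I|u''|\,t^2$.

For (c), take $I=[0,1]$ and $u(x)=3x-|x-\frac12|^k$. Its derivative is $(k-1)$-Hölder, so $\beta(t)=O(t^k)$. Condition (6) holds at $\boldsymbol v=\mathbf 1/2$ for any small $\boldsymbol z\ne0$ with $\langle\boldsymbol p,\boldsymbol z\rangle=0$. □

## 7 Conclusion

We determined the worst-case cost of asking one stationary policy to be fair for both discounted and average rewards in weakly communicating MOMDPs. Exact discounted optimization can lose a constant amount of average welfare. The best simultaneous guarantee has order $\tau\sqrt{\Gamma(1-\gamma)}$ for $\mathrm{G^3F}$, and order $(\tau^2(1-\gamma))^{2/3}$ for $\alpha$-fairness with rewards bounded away from zero.

The lower bounds rely on stationarity, since a policy with a clock can switch objectives at a late time. They thus give a further reason to study policies with memory, such as the state-augmented ones of Yu *et al.* [2023]. Our construction uses the model, and we leave open how to reach the same rates with a model-free method.
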